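# Convex Multi-Stage Stochastic Optimization via Slope-Corrected Quadratic Models and One-Step Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid approximation algorithms for multi-stage stochastic optimization keep a user-provided model of the cost-to-go functions and learn only a correction to its slope, as a function of the observation history. In this work, it is shown that a problem is tractable whenever a single correction, the one that is exact along the optimal trajectory, is close to a function of moderate norm in a given kernel space. The result holds for convex problems with compact state sets and a uniform form of extended relatively complete recourse, and it allows continuous and arbitrarily dependent uncertainty. It has two requirements. The next observation must be simulated at decision time, and the model must be a strongly convex quadratic or, if the costs are strongly convex, sufficiently close to one.

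The proposed algorithm solves one two-stage problem with $m$ scenarios per stage and always makes feasible decisions. If the optimal correction is within $L^2$ distance $e$ of a function of kernel norm $B$, the expected excess cost averaged over $n$ forward passes is at most $2\mathcal E(2L+\mathcal E)/\rho$, where $\mathcal E=e+B/\sqrt n+L/\sqrt m$. Here $\rho$ is the curvature of the quadratic, and $L$ is at most a bound on the total recourse cost divided by the recourse margin. The horizon $T$ and the dimension affect the bound only through these quantities.

Neither requirement can be dropped. Without simulation at decision time, $2^{T-3}$ sample paths do not suffice on scalar problems with $e=0$, $B=\rho=1$ and $L\le 30$. With merely convex costs and a black-box model whose Hessian is close to the identity, $2^{T-3}$ queries do not suffice even when the optimal correction is constant.

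## 1 Introduction

Sequential decisions under uncertainty, such as the dispatch of generators with limited ramping ability, lead to convex multi-stage stochastic optimization problems. When the uncertainty is continuous and depends on its own past, each of uncountably many histories has its own cost-to-go function. An important question is how much of this information has to be represented in order to make good decisions.

The guarantees of general-purpose algorithms are exponential in some parameter. For nested sample-average approximation [22] and for the dynamic stochastic approximation method of Lan & Zhou [14], this parameter is the horizon. Zhang & Jaillet obtained a cost that is linear in the horizon but exponential in the number of descent steps [28]. For stochastic dual dynamic programming (SDDP) [18] with stage-wise independent uncertainty, the bounds of Lan are exponential in the state dimension [13]. Leclère recently proved that randomly sampled SDDP needs a number of iterations that is polynomial in the horizon, again with exponential dependence on the dimension [15]. Barros & Guigues removed the dependence on the dimension for strongly convex problems, with bounds that are exponential in the horizon [2].

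The usual remedy is to approximate part of the solution within a class of functions. Decision-rule methods approximate the decisions or the multipliers, for example by linear functions [11], kernel expansions [4] or path features [10]. Other methods approximate the value function. Soheili, Nadarajah & Yang compute bounds in this way at a horizon-independent parallel cost, and these bounds converge when the class approximates the value function uniformly [23]. For general Markov decision processes, even an exact linear representation of the optimal values is of limited use. It allows query-efficient planning when the number of actions is fixed [26], but there are exponential query lower bounds [27] and computational obstructions [9]. What can be achieved also depends on whether states can be revisited in simulation [17].

Tinoco De Rubira, Roald & Hug [25], building on the two-stage procedure of Cheung & Powell [6], proposed to learn a much smaller object. Their algorithm keeps a user-provided cost-to-go model and learns one slope-correction vector per history, with information shared between histories through radial basis functions. Their experiments suggest that few iterations are needed when the model is accurate and the corrections generalize. Their analysis does not explain this. It concerns finite scenario trees without generalization, assumes bounds on certain drift terms, and gives convergence of a subsequence. It leaves open whether a problem is easy whenever the slope correction that it needs is simple.

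In this work, this question is answered positively for quadratic and nearly quadratic models, provided that the next observation can be resampled when a decision is made. The hypothesis concerns only the slope error of the model *at the optimal decision* of each history. The cost-to-go functions elsewhere, the optimal decisions, and the slopes met during training need not be representable. The algorithm produces feasible policies and lower bounds, and its error is controlled by how well this one function can be approximated, without exponential amplification across stages. No guarantee of this kind appears to have been published. Two lower bounds show that the answer becomes negative for all policies computed offline, and also for general smooth strongly convex models that are accessed by evaluation.

Several tools are borrowed. The subproblem is a stage-by-stage form of Douglas–Rachford splitting [7] [16], and is related to time decompositions in optimal control that exchange linear combinations of states and costates [12]. The learning step is analyzed as in Cesa-Bianchi, Long & Warmuth [5]. The multipliers are those of stochastic Bolza problems [19], and feasibility is restored by interpolation, a familiar device in constrained control [1]. The lower bounds use geometrically scaled signals, as in [27], and recursive secret sharing [3] [21].

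The remainder of the paper has the following structure. Section 2 describes the problem class, and Section 3 defines the optimal slope correction. Section 4 presents the algorithm and the results. Section 5 specializes them to generator dispatch, and Section 6 concludes. The formal statements and their proofs are in Appendices A and B.

## 2 Convex Multi-Stage Stochastic Optimization Problems

Let $T\ge2$, let $w_1,\dots,w_T$ be exogenous random vectors with $w_1$ deterministic, and let $\mathcal W_t:=(w_1,\dots,w_t)$. Their joint law is arbitrary. The problem is

$$
J^*:=\min_{x_1,\dots,x_T}\ \mathbb E\sum_{t=1}^T f_t(x_{t-1},x_t,\mathcal W_t), \tag{1}
$$

where $x_0$ is given and $x_t\in\mathbb R^d$ is a measurable function of $\mathcal W_t$. Each $f_t$ is a normal integrand [20] with values in $[0,\infty]$, and it is convex in its first two arguments jointly. Infinite values encode constraints. The formulation of [25] is obtained, up to an additive constant, by taking $f_t$ to be the stage cost plus the indicator of the feasible set. The optimal expected cost of the stages after $t$, given $x_t=x$ and $\mathcal W_t$, is denoted by $G_t(x,\mathcal W_t)$.

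Two properties are assumed throughout. First, there are compact convex sets $\mathcal S_t$ of diameter at most $D>0$ such that $f_t(z,x,\mathcal W_t)=\infty$ for $x\notin\mathcal S_t$. Second, there are constants $\delta>0$ and $C_t$ such that, for all $\mathcal W_t$,

$$
\min_x f_t(z,x,\mathcal W_t)\le C_t\quad\text{whenever}\quad \operatorname{dist}(z,\mathcal S_{t-1})\le\delta. \tag{2}
$$

For $t=1$, this is required only at $z=x_0$. Condition (2) is a uniform version of extended relatively complete recourse [8]. The costs need not be smooth and the dynamics need not be stable. The constants enter the results mainly through

$$
L:=\min\Bigg\{\frac1\delta\sum_{t=1}^TC_t,\ \ \frac{D+\delta}{\delta^2}\Big(\sum_{t=1}^TC_t^2\Big)^{1/2}\Bigg\}. \tag{3}
$$

The Euclidean norm is denoted by $\|\cdot\|$. For a function $h$ of histories, $\|h\|_{\mathbb P}^2:=\sum_t\mathbb E\|h(\mathcal W_t)\|^2$, where the sum runs over the stages at which $h$ is defined.

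## 3 Parameterized Stochastic Hybrid Approximation

### 3.1 Background and Overview

The algorithm of [25] starts from convex differentiable models $\widehat G_t$ of the functions $G_t$. Along a sampled path, it chooses

$$
x_t\in\arg\min_x\ f_t(x_{t-1},x,\mathcal W_t)+\widehat G_t(x,\mathcal W_t)+g(\mathcal W_t)^\top x, \tag{4}
$$

where $g$ is the current slope correction. By convention, $\widehat G_T:=0$ and $g(\mathcal W_T):=0$. The algorithm then compares the corrected model slope at $x_t$ with a subgradient obtained from the next stage. The difference is added to $g$, weighted by a step length and by a radial basis function centered at $\mathcal W_t$.

### 3.2 The Optimal Slope Correction

Let $x^*$ be a policy of finite expected cost. Let $\xi_t^*$ be functions of $\mathcal W_t$ with $\xi_1^*=0$ and $\|\xi^*\|_{\mathbb P}\le L$, and put $\lambda_t^*:=\mathbb E[\xi_{t+1}^*\mid\mathcal W_t]$ and $\lambda_T^*:=0$. The pair $(x^*,\xi^*)$ is called an *optimal pair* if, almost surely,

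$$
f_t(z,x,\mathcal W_t)\ge f_t(x^*_{t-1},x_t^*,\mathcal W_t)+\xi_t^{*\top}(z-x_{t-1}^*)-\lambda_t^{*\top}(x-x_t^*) \tag{5}
$$

for all $t$, $z$ and $x$, where $z=x_0^*=x_0$ for $t=1$. Such a pair exists by Lemma 2. Summing (5) over stages and taking expectations shows that $x^*$ solves (1). The same argument, applied conditionally, shows that $\lambda_t^*$ is a subgradient of $G_t(\cdot,\mathcal W_t)$ at $x_t^*$. The *optimal slope correction* of the pair is

$$
g^*(\mathcal W_t):=\lambda_t^*-\nabla\widehat G_t(x_t^*,\mathcal W_t),\qquad t<T. \tag{6}
$$

If there are several optimal pairs, the results hold for each of them.

The simplicity of $g^*$ is measured with a positive semidefinite kernel $K$ on histories of length less than $T$, normalized so that $K(\mathcal W,\mathcal W)\le1$. The associated reproducing kernel Hilbert space of $\mathbb R^d$-valued functions is denoted by $\mathcal H$. One choice is the kernel of [25], which equals $e^{-\gamma\|\mathcal W-\mathcal W'\|}$ for histories of the same length and zero otherwise. Kernels that share information between stages are also allowed. For $n,m\in\mathbb N$, define

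$$
\mathcal E:=\inf_{h\in\mathcal H}\Big\{\|h-g^*\|_{\mathbb P}+\frac{\|h\|_{\mathcal H}}{\sqrt n}\Big\}+\frac L{\sqrt m}. \tag{7}
$$

## 4 Resampled Stochastic Hybrid Approximation

### 4.1 Background and Overview

An accurate correction does not make the policy (4) accurate, since a small error in one decision can grow at every later stage. The proposed algorithm therefore keeps an internal plan in which each stage may revise the state that it inherits. The revision has a quadratic price that matches the curvature of the model. The revision itself is the learning signal, and a separate step turns the plan into feasible decisions.

The curvature is described by symmetric matrices $P_t=P_t(\mathcal W_t)$ with $\rho I\preceq P_t\preceq\bar\rho I$ and $\rho>0$. In the basic case,

$$
\widehat G_t(x,\mathcal W_t)=\tfrac12x^\top P_t(\mathcal W_t)x+c_t(\mathcal W_t)^\top x,
$$

with arbitrary bounded measurable coefficients. These may come, for instance, from a quadratic expansion of the certainty-equivalent model around its own trajectory. For strongly convex costs, Assumption 2 also admits non-quadratic models.

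### 4.2 Algorithm

Initially, $g=0$. Each iteration $k\in\{1,\dots,n\}$ follows an independent realization of the exogenous process. The index $k$ is omitted when possible.

The planned decision $x_1$ is obtained from (4), and the implemented decision is $u_1:=x_1$. Also, $y_1:=x_1$, $\eta_1:=0$ and $z_0:=u_0:=x_0$. Whenever a planned decision $x_t$ is computed, the value of $g(\mathcal W_t)$ used in its computation is recorded as $\hat g_t$, together with the slope

$$
\lambda_t:=\nabla\widehat G_t(x_t,\mathcal W_t)+\hat g_t .
$$

For $t=1,\dots,T-1$, the following steps are performed once $w_{t+1}$ has been observed.

*Step 1 (Resampling).* Another $m-1$ independent samples of $w_{t+1}$ are drawn conditionally on $\mathcal W_t$. The observed value is inserted among them at a uniformly random position $\iota$. This gives histories $\mathcal W^1,\dots,\mathcal W^m$ with $\mathcal W^\iota=\mathcal W_{t+1}$.

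*Step 2 (Two-stage problem).* The convex problem

$$
\begin{aligned}
\underset{z,x^1,\dots,x^m}{\text{minimize}}\quad&\tfrac12(z-x_t)^\top P_t(z-x_t)-\lambda_t^\top z\\
&+\frac1m\sum_{i=1}^m\Big(f_{t+1}(z,x^i,\mathcal W^i)+\widehat G_{t+1}(x^i,\mathcal W^i)+g(\mathcal W^i)^\top x^i\Big)
\end{aligned} \tag{8}
$$

is solved, with ties broken without reference to $\iota$. Its solution gives $z_t:=z$, $x_{t+1}:=x^\iota$, and the *mismatch* $s_t:=x_t-z_t$.

*Step 3 (Slope correction).* The correction is updated by

$$
g\leftarrow g+\frac\rho4\,K(\cdot,\mathcal W_t)\,s_t . \tag{9}
$$

*Step 4 (Implementation).* The weight

$$
\eta_{t+1}:=\min\Big\{1,\ \max\Big\{\frac{\|s_t\|}\delta,\ \frac{D\eta_t+\|s_t\|}{D+\delta}\Big\}\Big\} \tag{10}
$$

is computed. If it is zero, then $y_{t+1}:=x_{t+1}$. Otherwise, $y_{t+1}$ is a minimizer of $f_{t+1}(v_t,\cdot,\mathcal W_{t+1})$, where $v_t:=z_t+(u_t-z_t)/\eta_{t+1}$. The implemented decision is

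$$
u_{t+1}:=(1-\eta_{t+1})x_{t+1}+\eta_{t+1}y_{t+1}.
$$

The revised state $z_t$ depends on $w_{t+1}$, but it affects only decisions from stage $t+1$ on. Hence, the implemented decisions are non-anticipative. Each iteration reports its cost and a lower estimate of $J^*$:

$$
\begin{aligned}
V&:=\sum_{t=1}^Tf_t(u_{t-1},u_t,\mathcal W_t),\\
\underline V&:=\sum_{t=1}^Tf_t(z_{t-1},x_t,\mathcal W_t)+\sum_{t<T}\Big(\lambda_t^\top s_t+\min_{v\in\mathcal S_t}s_t^\top P_t(v-z_t)\Big).
\end{aligned}
$$

By optimality in (8), $\lambda_t+P_ts_t$ is a subgradient at $z_t$ of the average of the $m$ next-stage value functions. Thus $P_ts_t$ is the correction vector of [25], with the subgradient evaluated at $z_t$ instead of $x_t$. For a deterministic two-stage problem with a quadratic model, Steps 2 and 3 form an under-relaxed Douglas–Rachford iteration.

### 4.3 Memory Requirements

After $n$ iterations, $g$ is determined by $n$ paths and $n(T-1)$ mismatch vectors. If the kernel has $p$ explicit features, one $d\times p$ matrix suffices. The additional scenarios of Step 1 are discarded after each stage.

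### 4.4 Convergence

Under the conditions of Section 2 and Assumptions 1–3, Theorem 1 gives

$$
\frac1n\sum_{k=1}^n\mathbb E[V^k]-J^*\le\frac{2\mathcal E}\rho\,(2L+\mathcal E).
$$

The left-hand side is the excess cost of a randomized policy. This policy draws $k$ uniformly, runs $k-1$ iterations in simulation, and runs iteration $k$ on the real process. The step length in (9) is constant, and the algorithm does not need to know $\mathcal E$.

If $g^*$ has norm at most $B$ in $\mathcal H$, the number of samples needed for accuracy $\varepsilon$ is polynomial in $T$, $L$, $B$, $1/\rho$ and $1/\varepsilon$ (Corollary 1). If the $C_t$ are bounded uniformly in $t$, the learning error per stage depends on $n$ and $T$ only through $B/\sqrt{nT}$. A single long pass can therefore replace many short ones when the stages share a correction (Corollary 2). The radial basis functions of [25] span a dense subspace of $L^2$ for every law [24], so with that kernel $\mathcal E\to0$ as $n,m\to\infty$, whatever $g^*$ is.

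Since $g^*$ is unknown, it matters that the outcome can be checked. The inequality $\mathbb E[\underline V^k]\le J^*$ holds regardless of $g^*$, so the mean of the observable quantity $V^k-\underline V^k$ bounds the excess cost. Theorem 1 shows that this gap, averaged over iterations, also vanishes with $\mathcal E$.

The proof rests on a cancellation. When the optimality conditions of (8) are summed over stages and compared with (5), the unknown decision errors $x_t-x_t^*$ appear both through the model and through the quadratic term of (8). The two contributions cancel. What remains says that, on average and up to sampling error, the mismatch points from $g$ toward $g^*$.

### 4.5 Lower Bounds

Theorem 2 shows that simulation at decision time is needed. It gives scalar problems with $\widehat G_t(x)=x^2/2$, $L\le30$ and $\|g^*\|_{\mathcal H}\le1$. In the worst case over these problems, every policy computed offline from at most $2^{T-3}$ paths has excess cost at least $1/400$. This covers the algorithm of [25] with these models and all decision rules trained offline on simulated paths. In contrast, the proposed algorithm reaches any fixed accuracy on them with $\mathcal O(T)$ samples. The optimal decisions and multipliers of these problems contain arbitrary sign patterns of exponential length, so a simple correction does not imply a simple decision rule.

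Theorem 3 shows that a restriction on the model is needed. For costs that are not strongly convex, a black-box model whose Hessian is within $\nu$ of the identity can require exponentially many queries, even though $g^*$ is a constant vector of length $\mathcal O(1/\nu)$.

## 5 Multi-Stage Optimal Generator Dispatch

In the dispatch problem of [25], the state is the vector $p_t$ of outputs of the slow generators. It lies in a box $[p^{\min},p^{\max}]$ that contains $p_0$, and it satisfies $y^{\min}\le p_t-p_{t-1}\le y^{\max}$ with $y^{\min}<0<y^{\max}$. The fast generation, voltage angles and curtailments can be minimized out to define $f_t$. Suppose that costs are nonnegative and that emergency shedding and spilling allow every point of the box to be balanced at a stage cost of at most $C$. Projection onto the box then shows that (2) holds with

$$
C_t=C,\qquad \delta=\min_i\min\{y_i^{\max},-y_i^{\min}\},\qquad D=\|p^{\max}-p^{\min}\|.
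$$

Hence, Corollary 2 applies for any law of the renewable outputs. Problem (8) is a two-stage quadratic program whose size does not depend on the remaining horizon.

The generation cost in [25] is strongly convex, so Assumption 2 also allows $\widehat G_t=0$. In this case, $g^*(\mathcal W_t)$ is the conditional expectation of the net multiplier of the next ramping constraints under optimal operation. If these expected ramping prices are close to a function of moderate kernel norm, then a feasible near-optimal dispatch can be computed efficiently. The dispatch itself and its pattern of binding constraints never have to be represented.

## 6 Conclusions

For the convex problems of Section 2, with a quadratic or nearly quadratic model and one-step resampling, the excess cost has been bounded in terms of the approximability of the optimal slope correction alone. Exponential lower bounds show that the conclusion fails if decision-time simulation or the restriction on the model is dropped.

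The guarantees hold in expectation, for a randomly selected iteration, and with exact solution of the subproblems. The total of order $\varepsilon^{-4}$ samples is not claimed to be optimal. Whether the optimal corrections of realistic power networks have small kernel norm is an empirical question that has not been examined here.

## A Convergence Analysis

This appendix lists the assumptions, proves five lemmas, and then derives the main theorem. The conditions of Section 2 are in force throughout.

**Assumption 1** (Sampling)**.** *Conditionally on everything generated before $w_{t+1}$ is observed, this observation and the $m-1$ additional samples are independent, and each has the conditional law of $w_{t+1}$ given $\mathcal W_t$. The position $\iota$ is independent of all of these.*

**Assumption 2** (Initial Function Approximations)**.** *For $t<T$, $\widehat G_t$ is measurable in $\mathcal W_t$, and it is convex and continuously differentiable in $x$ near $\mathcal S_t$, with uniformly bounded gradient on $\mathcal S_t$. The symmetric matrices $P_t(\mathcal W_t)$ are measurable and satisfy $\rho I\preceq P_t\preceq\bar\rho I$ with $\rho>0$. There is a $\mu\ge0$ such that each $f_t(z,x,\mathcal W_t)-\frac\mu2\|x\|^2$ is convex in $(z,x)$, and such that for $t<T$ and all $x,x'\in\mathcal S_t$,*

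$$
\big\|\nabla\widehat G_t(x,\mathcal W_t)-\nabla\widehat G_t(x',\mathcal W_t)-P_t(x-x')\big\|\le\tfrac12\sqrt{\rho\mu}\,\|x-x'\| . \tag{11}
$$

**Assumption 3** (Kernel)**.** *The kernel $K$ is measurable and positive semidefinite, and $K(\mathcal W,\mathcal W)\le1$ for all $\mathcal W$.*

A quadratic model with Hessian $P_t$ satisfies (11) with $\mu=0$. If $\mu>0$, then (11) also holds for $\widehat G_t=0$ with $P_t=\frac\mu4I$ and $\rho=\frac\mu4$. It holds as well, with $P_t=\rho I$, for any convex model with $M$-Lipschitz gradient after adding $\frac\rho2\|x\|^2$ with $\rho\ge4M^2/\mu$. This addition changes $g^*$.

Two standard facts are used. Minimizers of a normal integrand can be selected measurably [20, Theorem 14.37]. A minimizer over $L^2$ of the expectation of a normal integrand, if the minimum is finite, minimizes the integrand almost surely [20, Theorem 14.60].

Problem (8) is feasible at $z=x_t$ by (2). Its objective is lower semicontinuous and coercive, so it has a solution. Comparing this solution with the feasible point given by (2) bounds $\|s_t\|$ and the stage costs in terms of $\|\lambda_t\|$, $\sup\|g\|$ and the problem constants. By induction on the number of updates, all quantities generated in $n$ iterations are bounded. Hence, the expectations below are finite.

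The cost of the plan is denoted by $\widetilde V:=\sum_{t=1}^Tf_t(z_{t-1},x_t,\mathcal W_t)$. History arguments are dropped when they are clear.

**Lemma 1.** *For any vectors $x_t$ and $z_t$ with $z_0=x_0$ and $\widetilde V<\infty$, Step 4 with $s_t=x_t-z_t$ is well defined and gives*

$$
V\le\widetilde V+L\Big(\sum_{t<T}\|s_t\|^2\Big)^{1/2}.
$$

*Proof.* Suppose that $u_t=(1-\eta_t)x_t+\eta_ty_t$ with $x_t,y_t\in\mathcal S_t$, which is true for $t=1$. If $\eta_{t+1}=0$, then $s_t=0$ and $\eta_t=0$, so $(u_t,u_{t+1})=(z_t,x_{t+1})$. If $\eta_{t+1}=1$, then $v_t=u_t\in\mathcal S_t$. In the remaining case,

$$
v_t=x_t+\frac{\eta_t}{\eta_{t+1}}(y_t-x_t)+\frac{1-\eta_{t+1}}{\eta_{t+1}}s_t .
$$

The point $x_t+\min\{1,\eta_t/\eta_{t+1}\}(y_t-x_t)$ belongs to $\mathcal S_t$. Hence, (10) gives

$$
\operatorname{dist}(v_t,\mathcal S_t)\le\frac{D\max\{\eta_t-\eta_{t+1},0\}+\|s_t\|}{\eta_{t+1}}\le\delta .
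$$

Thus, whenever $\eta_{t+1}>0$, condition (2) gives $y_{t+1}\in\mathcal S_{t+1}$ and $f_{t+1}(v_t,y_{t+1})\le C_{t+1}$. Moreover,

$$
(u_t,u_{t+1})=(1-\eta_{t+1})(z_t,x_{t+1})+\eta_{t+1}(v_t,y_{t+1}).
$$

Convexity and nonnegativity of the costs now imply that $V\le\widetilde V+\sum_tC_t\eta_t$.

Let $q:=D/(D+\delta)$. The second entry of the maximum in (10) equals $q\eta_t+(1-q)\|s_t\|/\delta$. Therefore,

$$
\eta_{t+1}\le\max\{\eta_t,\|s_t\|/\delta\}\qquad\text{and}\qquad\eta_{t+1}\le q\eta_t+\|s_t\|/\delta .
$$

The first inequality gives $\max_t\eta_t\le\delta^{-1}(\sum_t\|s_t\|^2)^{1/2}$. The second and the triangle inequality give $(1-q)(\sum_t\eta_t^2)^{1/2}\le\delta^{-1}(\sum_t\|s_t\|^2)^{1/2}$. By Hölder's inequality, these two bounds yield the two constants in (3). □

**Lemma 2.** *An optimal pair exists.*

*Proof.* The objective of (1) is convex on the Hilbert space of square-integrable policies, and it is lower semicontinuous by Fatou's lemma. Its domain is bounded, and it is nonempty by (2). Hence, a minimizer $x^*$ exists.

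For square-integrable functions $\pi_t$ of $\mathcal W_t$ with $\pi_1=0$, define

$$
\Phi(\pi):=\inf_x\ \mathbb E\sum_{t=1}^Tf_t(x_{t-1}+\pi_t,x_t).
$$

This function is convex and $\Phi(0)=J^*$. Step 4, applied to a plan with $z_{t-1}=x_{t-1}+\pi_t$, produces a non-anticipative policy. Lemma 1 therefore gives $\Phi(\pi)\ge J^*-L\|\pi\|_{\mathbb P}$. The right-hand side is concave and continuous, so by the Hahn–Banach theorem a continuous affine function lies between the two sides. That is, there is a $\xi^*$ with $\xi_1^*=0$ and $\|\xi^*\|_{\mathbb P}\le L$ such that $\Phi(\pi)\ge J^*+\mathbb E\sum_t\xi_t^{*\top}\pi_t$ for all $\pi$.

Write $a_t=x_{t-1}+\pi_t$ and use $\mathbb E[\xi_{t+1}^{*\top}x_t]=\mathbb E[\lambda_t^{*\top}x_t]$. It follows that

$$
\sum_{t=1}^T\mathbb E\big[f_t(a_t,x_t)-\xi_t^{*\top}a_t+\lambda_t^{*\top}x_t\big]\ge J^*
$$

for all square-integrable functions $(a_t,x_t)$ of $\mathcal W_t$ with $a_1=x_0$. Equality holds at $(a_t,x_t)=(x_{t-1}^*,x_t^*)$. The terms of the sum can be varied separately, so this point minimizes each of them. It then minimizes each integrand almost surely, which is (5). □

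From now on, an optimal pair is fixed. By Assumption 2, the term $\frac\mu2\|x-x_t^*\|^2$ may be added to the right-hand side of (5). For each iteration, define $\Delta_t:=x_t-x_t^*$ and

$$
\Gamma:=\sum_{t<T}\Big(s_t^\top P_t(z_t-x_t^*)-\lambda_t^\top s_t\Big),\qquad
\Theta:=\sum_{t<T}\lambda_t^{*\top}s_t,\qquad
\Psi:=\frac\mu2\sum_{t=1}^T\|\Delta_t\|^2 .
$$

Assumption 1 implies that $\iota$ is uniform conditionally on the past and on $(\mathcal W^1,\dots,\mathcal W^m)$. Since (8) is solved without reference to $\iota$, any integrable quantities $\phi^1,\dots,\phi^m$ formed from these data and from the solution of (8) satisfy

$$
\mathbb E\Big[\frac1m\sum_{i=1}^m\phi^i\Big]=\mathbb E[\phi^\iota]. \tag{12}
$$

**Lemma 3.** *In every iteration, $\mathbb E[\widetilde V]-J^*\le\mathbb E[\Gamma-\Psi]$.*

*Proof.* Let $\lambda^i:=\nabla\widehat G_{t+1}(x^i,\mathcal W^i)+g(\mathcal W^i)$, with $g$ as in (8). The objective of (8) is the sum of a differentiable function and the convex function $\frac1m\sum_i\big(f_{t+1}(z,x^i,\mathcal W^i)-\frac\mu2\|x^i\|^2\big)$. Its first-order optimality condition states that, for all $(a,b^1,\dots,b^m)$,

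$$
\begin{aligned}
\frac1m\sum_i\Big(&f_{t+1}(z_t,x^i,\mathcal W^i)-f_{t+1}(a,b^i,\mathcal W^i)\\
&+\frac\mu2\|x^i-b^i\|^2+\lambda^{i\top}(x^i-b^i)\Big)\le(\lambda_t+P_ts_t)^\top(z_t-a).
\end{aligned}
$$

Choose $a=x_t^*(\mathcal W_t)$ and $b^i=x_{t+1}^*(\mathcal W^i)$, and write $f_t^*:=f_t(x_{t-1}^*,x_t^*,\mathcal W_t)$. By (12),

$$
\mathbb E\Big[f_{t+1}(z_t,x_{t+1})-f_{t+1}^*+\frac\mu2\|\Delta_{t+1}\|^2+\lambda_{t+1}^\top\Delta_{t+1}\Big]\le\mathbb E\big[(\lambda_t+P_ts_t)^\top(z_t-x_t^*)\big].
$$

Similarly, optimality in (4) gives $f_1(x_0,x_1)-f_1^*+\frac\mu2\|\Delta_1\|^2+\lambda_1^\top\Delta_1\le0$. Adding these inequalities, and using $\lambda_T=0$ and $z_t-x_t^*=\Delta_t-s_t$, proves the claim. □

**Lemma 4.** *In every iteration,*

$$
\mathbb E[\widetilde V]-J^*\ge\mathbb E[\Psi-\Theta]-\frac L{\sqrt m}\Big(\mathbb E\sum_{t<T}\|s_t\|^2\Big)^{1/2}.
$$

*Proof.* Let $\zeta_t:=\frac1m\sum_i\xi_{t+1}^*(\mathcal W^i)-\lambda_t^*$. The vector $\Delta_t$ is determined before the histories $\mathcal W^i$ are drawn. Assumption 1 therefore gives

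$$
\mathbb E[\zeta_t^\top\Delta_t]=0\qquad\text{and}\qquad\sum_{t<T}\mathbb E\|\zeta_t\|^2\le\frac{\|\xi^*\|_{\mathbb P}^2}m\le\frac{L^2}m .
$$

Apply the strengthened form of (5) at $(z_t,x^i,\mathcal W^i)$, average over $i$, and use (12). This gives

$$
\begin{aligned}
\mathbb E\Big[f_{t+1}(z_t,x_{t+1})-f_{t+1}^*-\frac\mu2\|\Delta_{t+1}\|^2+\lambda_{t+1}^{*\top}\Delta_{t+1}\Big]
&\ge\mathbb E\big[(\lambda_t^*+\zeta_t)^\top(\Delta_t-s_t)\big]\\
&=\mathbb E\big[\lambda_t^{*\top}\Delta_t-\lambda_t^{*\top}s_t-\zeta_t^\top s_t\big].
\end{aligned}
$$

At the first stage, $f_1(x_0,x_1)-f_1^*-\frac\mu2\|\Delta_1\|^2+\lambda_1^{*\top}\Delta_1\ge0$. When these inequalities are added, the terms $\lambda_t^{*\top}\Delta_t$ cancel. The Cauchy–Schwarz inequality applied to $\mathbb E\sum_t\zeta_t^\top s_t$ completes the proof. □

**Lemma 5.** *For every $h\in\mathcal H$, it holds almost surely that*

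$$
\sum_{k=1}^n(\Gamma^k+\Theta^k-\Psi^k)\le\frac{2\|h\|_{\mathcal H}^2}\rho+\sum_{k=1}^n\sum_{t<T}\Big((g^*-h)(\mathcal W_t^k)^\top s_t^k-\frac\rho2\|s_t^k\|^2\Big).
$$

*Proof.* By (6) and (11),

$$
\lambda_t-\lambda_t^*=P_t\Delta_t+r_t+\hat g_t-g^*(\mathcal W_t),\qquad\text{where}\quad\|r_t\|\le\tfrac12\sqrt{\rho\mu}\,\|\Delta_t\| .
$$

Substitute this and $z_t-x_t^*=\Delta_t-s_t$ into $\Gamma+\Theta$. The terms $s_t^\top P_t\Delta_t$ cancel, leaving

$$
\Gamma+\Theta=\sum_{t<T}\Big(\big(g^*(\mathcal W_t)-\hat g_t\big)^\top s_t-r_t^\top s_t-s_t^\top P_ts_t\Big).
$$

Since $|r_t^\top s_t|\le\frac\mu2\|\Delta_t\|^2+\frac\rho8\|s_t\|^2$, it follows that

$$
\Gamma+\Theta-\Psi\le\sum_{t<T}\Big(\big(g^*(\mathcal W_t)-\hat g_t\big)^\top s_t-\frac{7\rho}8\|s_t\|^2\Big). \tag{13}
$$

Now number the updates of all iterations consecutively by $j$. Let $\mathcal W_{(j)}$, $s_{(j)}$ and $\hat g_{(j)}$ be the corresponding history, mismatch and recorded correction. Let $g^j$ be the correction after $j$ updates, and put $\beta:=\rho/4$ and $s_{(0)}:=0$. By (9), Assumption 3 and the reproducing property,

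$$
\|g^j-h\|_{\mathcal H}^2\le\|g^{j-1}-h\|_{\mathcal H}^2-2\beta\,(h-g^{j-1})(\mathcal W_{(j)})^\top s_{(j)}+\beta^2\|s_{(j)}\|^2 .
$$

At the first stage of an iteration, $\hat g_{(j)}=g^{j-1}(\mathcal W_{(j)})$. At later stages, $\hat g_{(j)}=g^{j-2}(\mathcal W_{(j)})$, because Step 2 precedes Step 3. Since $|K|\le1$, in both cases

$$
\|g^{j-1}(\mathcal W_{(j)})-\hat g_{(j)}\|\le\beta\|s_{(j-1)}\|.
$$

Summing over $j$, and using $g^0=0$ and $\sum_j\|s_{(j-1)}\|\|s_{(j)}\|\le\sum_j\|s_{(j)}\|^2$, gives

$$
\sum_j\big(h(\mathcal W_{(j)})-\hat g_{(j)}\big)^\top s_{(j)}\le\frac{\|h\|_{\mathcal H}^2}{2\beta}+\frac{3\beta}2\sum_j\|s_{(j)}\|^2=\frac{2\|h\|_{\mathcal H}^2}\rho+\frac{3\rho}8\sum_j\|s_{(j)}\|^2 .
$$

This and the sum of (13) over all iterations prove the claim. □

**Theorem 1.** *Suppose that the conditions of Section 2 and Assumptions 1–3 hold. Let $n,m\ge1$, and let $\mathcal E$ be given by (7) for any optimal pair. In every iteration, the implemented decisions are feasible and non-anticipative, and $\mathbb E[\underline V^k]\le J^*$. Moreover,*

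$$
\frac1n\sum_{k=1}^n\mathbb E[V^k]-J^*\le\frac{2\mathcal E}\rho\,(2L+\mathcal E), \tag{14}
$$

$$
J^*-\frac1n\sum_{k=1}^n\mathbb E[\underline V^k]\le\frac{2\mathcal E}\rho\,\big(\bar\rho D\sqrt T+\mathcal E\big). \tag{15}
$$

*Proof.* Feasibility follows from Lemma 1, and non-anticipativity holds by construction. Write $\langle X\rangle:=\frac1n\sum_k\mathbb E[X^k]$. Fix $h\in\mathcal H$ and let

$$
S^2:=\Big\langle\sum_{t<T}\|s_t\|^2\Big\rangle,\qquad a:=\frac{\|h\|_{\mathcal H}}{\sqrt n},\qquad b:=\|h-g^*\|_{\mathbb P}+\frac L{\sqrt m},
$$

$$
A:=\langle\Gamma+\Theta-\Psi\rangle+\frac{LS}{\sqrt m}.
$$

Lemmas 3 and 4, together with concavity of the square root, give $A\ge\langle\Psi\rangle\ge0$. Lemma 5 and the Cauchy–Schwarz inequality give

$$
A\le\frac{2a^2}\rho+bS-\frac\rho2S^2 .
$$

The right-hand side is thus nonnegative, so $\rho S\le b+\sqrt{b^2+4a^2}$. Its maximum over $S$ is $(2a^2+b^2/2)/\rho$. Hence, $S\le2(a+b)/\rho$ and $A\le2(a+b)^2/\rho$. Neither $S$ nor $A$ depends on $h$, so

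$$
S\le\frac{2\mathcal E}\rho,\qquad A\le\frac{2\mathcal E^2}\rho . \tag{16}
$$

Since $\|\lambda^*\|_{\mathbb P}\le\|\xi^*\|_{\mathbb P}\le L$, it holds that $|\langle\Theta\rangle|\le LS$. Lemmas 1 and 3 now give

$$
\langle V\rangle-J^*\le\langle\Gamma-\Psi\rangle+LS\le A+2LS,
$$

and (14) follows from (16).

Next, $x_t^*\in\mathcal S_t$ implies that

$$
0\le\widetilde V-\Gamma-\underline V\le\bar\rho D\sum_{t<T}\|s_t\| .
$$

The first inequality and Lemma 3 give $\mathbb E[\underline V^k]\le J^*$. The second inequality and Lemma 4 give $J^*-\langle\underline V\rangle\le A+\bar\rho D\sqrt T\,S$, and (15) follows from (16). □

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that $g^*$ agrees almost surely with a function of norm at most $B>0$ in $\mathcal H$. For $0<\varepsilon\le L^2/\rho$, the left-hand side of (14) is at most $\varepsilon$ if*

$$
n\ge\Big(\frac{12LB}{\rho\varepsilon}\Big)^2\qquad\text{and}\qquad m\ge\Big(\frac{12L^2}{\rho\varepsilon}\Big)^2 .
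$$

*The algorithm uses $nm(T-1)$ one-step samples.*

*Proof.* These choices give $\mathcal E\le\rho\varepsilon/(6L)\le L$. The right-hand side of (14) is then at most $6L\mathcal E/\rho\le\varepsilon$. □

**Corollary 2.** *Under the hypotheses of Theorem 1, suppose that $C_t\le C$ for all $t$, and that some $h$ with $\|h\|_{\mathcal H}\le B$ satisfies $\|h-g^*\|_{\mathbb P}\le\bar e\sqrt T$. Let*

$$
\Lambda:=\frac{C(D+\delta)}{\delta^2},\qquad \varepsilon_0:=\bar e+\frac B{\sqrt{nT}}+\frac\Lambda{\sqrt m}.
$$

*Then the left-hand side of (14), divided by $T$, is at most $2\varepsilon_0(2\Lambda+\varepsilon_0)/\rho$.*

*Proof.* By (3), $L\le\Lambda\sqrt T$, and hence $\mathcal E\le\varepsilon_0\sqrt T$. The claim follows from (14). □

## B Lower Bounds

In this appendix, a *method* is any randomized procedure that makes feasible non-anticipative decisions. It knows a family of problems, but not which member it faces, and its computation is unrestricted. A *one-step query* returns a sample of the next observation given a history chosen by the method. A *path query* returns a sample of the whole continuation of such a history. The *excess cost* of the method is its expected cost minus $J^*$.

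**Theorem 2.** *For all integers $T\ge4$ and $M\ge0$, there is a family of problems as in Section 2 with $d=1$ and $L\le30$ that has the following properties.*

*(a) For the model $\widehat G_t(x)=x^2/2$ and the radial basis kernel with $\gamma=1$, every member has an optimal correction with $\|g^*\|_{\mathcal H}\le1$ and $\|g^*\|_{\mathbb P}\le2^{-T}$.*

*(b) If a method makes at most $2^{T-3}$ path queries before observing $w_2$, and afterwards only one-step queries, at most $M$ in total, then its excess cost is at least $1/(400(M+1))$ on some member.*

*Proof.* Let $N:=2^{T-2}$, $r_t:=2^{t-T}$ and $\alpha:=1/(4\sqrt{M+1})$. Let $x_0=0$, $\mathcal S_1=\mathcal S_T=\{0\}$, and $\mathcal S_t=[-1,1]$ otherwise. For $x\in\mathcal S_t$, the costs are $f_1=f_2=0$ and

$$
f_t(z,x,\mathcal W_t)=r_t|x-2z|+2\sqrt{r_t}\,|2-w_tz|\quad(3\le t<T),\qquad f_T(z,x,\mathcal W_T)=\Big(z-\frac{w_T}2\Big)^2,
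$$

where $w_t\in\{-1,1\}$ for $t\ge3$. Choosing $x=0$ shows that (2) holds with $\delta=1$, $C_1=C_2=0$, $C_t=4r_t+8\sqrt{r_t}$ for $3\le t<T$, and $C_T=25/4$. Since $\sum_{t<T}r_t<1$ and $\sum_{t<T}\sqrt{r_t}<1+\sqrt2$, taking $D=2$ gives $25/4\le L\le30$.

The members are indexed by the functions $b:\{1/N,2/N,\dots,1\}\to\{-1,1\}$. The observation $w_2$ is uniform on this grid, and $\theta:=\alpha b(w_2)$. Given $w_2$, the later observations are independent, with

$$
\mathbb E[w_t\mid w_2]=c_t\sqrt{r_t}\,\theta,\qquad c_3=1,\qquad c_t=\tfrac34\quad(3<t<T),\qquad c_T=\tfrac12 .
$$

(a) Let $x_t^*:=r_t\theta$ for $2\le t<T$, and let

$$
\xi_2^*:=0,\qquad\xi_t^*:=2r_t\theta-2\sqrt{r_t}\,w_t\quad(3\le t<T),\qquad\xi_T^*:=\theta-w_T .
$$

Then $\|\xi^*\|_{\mathbb P}<3\le L$. Also, $\lambda_1^*=\lambda_2^*=0$, and $\lambda_t^*=r_t\theta$ for $3\le t<T$. The inequalities $|x-2z|\ge-\theta(x-2z)$ and $|2-w_tz|\ge2-w_tz$ are tight at $(x^*_{t-1},x_t^*)$, and they give (5) for $3\le t<T$. For $t\le2$, (5) is immediate. For $t=T$, it holds with the additional term $(z-x_{T-1}^*)^2$. Hence, $(x^*,\xi^*)$ is an optimal pair.

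By (6), $g^*$ vanishes except at stage 2, where it equals $-\alpha b(w_2)/N$. Its absolute value there is at most $1/(4N)=2^{-T}$. The squared norm for the kernel $e^{-|w-w'|}$ on $\mathbb R$ is $\frac12\int(h^2+h'^2)$. The piecewise linear interpolant of $g^*$ that vanishes outside $(0,1+1/N)$ has $|h|\le1/4$ and $|h'|\le1/2$. Its norm is therefore less than one, which proves (a).

(b) Let $u_t$ be the decisions of a method. Sum (5) along these decisions, with the additional term at stage $T$. Since $\mathbb E[(\xi^*_{t+1}-\lambda_t^*)(u_t-x_t^*)]=0$, the excess cost is at least

$$
\mathbb E\Big(u_{T-1}-\frac\theta2\Big)^2\ge\frac{\alpha^2}4\,\mathbb P\big(u_{T-1}b(w_2)\le0\big).
$$

Draw $b$ uniformly at random. Each path query involves one grid point. With probability at least $1/2$, the real $w_2$ is therefore a point that no path query has involved. Condition on such a value of $w_2$, on the results of the path queries, and on the signs at all other points. The sign $b(w_2)$ is then still uniform.

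For $0\le v\le1/4$, the Kullback–Leibler divergence between the laws on $\{-1,1\}$ with means $v$ and $-v$ is $v\ln\frac{1+v}{1-v}\le3v^2$. Before choosing $u_{T-1}$, the method sees $w_3,\dots,w_{T-1}$ and at most $M$ further samples. By the chain rule, the divergence between the laws of these data under the two values of $b(w_2)$ is at most

$$
3\alpha^2\Big(\sum_{t<T}r_t+M\Big)\le\frac3{16}.
$$

By Pinsker's inequality, their total variation distance is less than $1/3$. Hence, $u_{T-1}b(w_2)\le0$ with conditional probability at least $1/3$. The excess cost averaged over $b$ is thus at least $\frac12\cdot\frac13\cdot\frac{\alpha^2}4=\frac1{384(M+1)}$, which proves (b). □

The second lower bound uses the following construction. Let $q$ be prime. Consider the tree of height $H$ in which each internal node $v$ has one child $vj$ for every nonzero $j\in\mathbb F_q$. A *labeling* assigns a label $\ell(v)\in\mathbb F_q$ to every node, in such a way that $\ell(vj)=\ell(v)+jc(v)$ for some coefficients $c(v)\in\mathbb F_q$. The pair $\Lambda_\ell(v):=(\ell(v),c(v))$ is called the *line* at $v$. Labelings form a vector space over $\mathbb F_q$. The next lemma is the privacy property of recursively applied secret sharing [3] [21].

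**Lemma 6.** *For every set of fewer than $2^H$ leaves, there is a labeling that vanishes on this set and has root label $1$.*

*Proof.* For $H=0$, the set is empty. For $H>0$, at most one child of the root has $2^{H-1}$ or more of the given leaves below it. Call this child $j_0$, or choose $j_0$ arbitrarily if there is none. Give the root the line $(1,-1/j_0)$, and label the subtree of $j_0$ by zero. In each other subtree, use the appropriate multiple of the labeling given by the induction hypothesis. □

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. For every integer $T\ge3$ and every $\nu\in(0,1)$, there is a family of problems as in Section 2, each equipped with smooth models $\widehat G_t$, such that $d\le65T^2$, $L\le12T^2$, and the following statements hold.*

*(a) On $\mathcal S_t$, the models satisfy $(1-\nu)I\preceq\nabla^2\widehat G_t\preceq(1+\nu)I$. Every member has an optimal correction that is constant over all histories, with $\|g^*\|_{\mathcal H}\le c_0/\nu$ for the kernel $K\equiv1$.*

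*(b) Suppose that a method accesses the models only through evaluation queries, each of which returns the value and derivatives at one point and one history. If it makes at most $2^{T-3}$ queries of all kinds before its first decision, then its excess cost is at least $1/4$ on some member.*

*Proof.* Let $H:=T-1$, and choose a prime $q$ with $4H<q<8H$. A labeling $\ell$ defines a problem as follows. The process starts at the root and moves to a uniformly random child at each stage. The observation is the index $j$ of this child. At stage $T$, the label of the leaf is observed as well.

Let $\mathcal S_T=\{0\}$. For $t<T$, the decision is $x=(a,p)$. Here $a$ lies in the ball of radius $R$ about the origin of $\mathbb R^H$, with $R$ specified below, and $p$ is a probability vector on the $q^2$ lines. Let $A_j$ be the linear map that sends $p$ to the distribution of the value at $j$ of a line drawn from $p$. For a previous decision $(a',p')$ and an observed index $j$, the costs are

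$$
f_1=0,\qquad f_t=\tfrac12\|A_0p-A_jp'\|_1\quad(1<t<T),\qquad f_T=\tfrac12\|e_{\ell(\text{leaf})}-A_jp'\|_1,
$$

where $e_i$ denotes a coordinate vector. The maps $A_j$ do not increase the $1$-norm, so (2) holds with $\delta=1/q$ and $C_t=3/2$. This gives $L\le12T^2$, and $d=H+q^2\le65T^2$. Choosing $p=e_{\Lambda_\ell(v)}$ at every node $v$, with any $a$, has cost zero. Together with $\xi^*=0$, any such policy forms an optimal pair.

(a) By a volume argument, the ball of radius $R$ contains a set $\mathcal K$ of $2^H$ points at mutual distance at least $R/2$. Fix a smooth function $\chi_0$ on $\mathbb R$ that equals $1$ near zero and vanishes on $[1/25,\infty)$, and let $\chi(a):=\chi_0(\|a\|^2/R^2)$. There is an absolute constant $c_1\ge1$ such that $\|\nabla\chi\|\le c_1/R$ and $\|\nabla^2\chi\|\le c_1/R^2$. Put $c_0:=2c_1$ and $R:=c_0/\nu$.

A member of the family consists of labelings $\ell_\kappa$ for $\kappa\in\mathcal K$ and a point $\kappa^*\in\mathcal K$. Its problem is the one defined by $\ell_{\kappa^*}$, and its model at node $v$ is

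$$
\widehat G_t\big((a,p),v\big):=\tfrac12\|a\|^2+\tfrac12\|p\|^2-\sum_{\kappa\in\mathcal K}\chi(a-\kappa)\,p\big(\Lambda_{\ell_\kappa}(v)\big).
$$

The terms of the sum have disjoint supports. Hence, on $\mathcal S_t$ the Hessian differs from $I$ by at most $c_1/R+c_1/R^2\le\nu$. At the optimal decision $(\kappa^*,e_{\Lambda_{\ell_{\kappa^*}}(v)})$, the gradient is $(\kappa^*,0)$. Therefore $g^*\equiv(-\kappa^*,0)$, which proves (a).

(b) Fix a member and write $\ell=\ell_{\kappa^*}$. Let $p_t$ be the probability vector chosen at the stage-$t$ node $v$. Let $\omega_t:=1-(A_0p_t)(\ell(v))$ be the mass that it gives to wrong labels, and put $\omega_T:=0$. The stage cost is a total variation distance, so

$$
f_{t+1}+\omega_{t+1}\ge1-(A_jp_t)(\ell(vj)).
$$

A line with a wrong value at zero agrees with the true line at no more than one index. The index $j$ is uniform and independent of $p_t$. Hence, the right-hand side has conditional mean at least $\omega_t-1/(q-1)$. Summing over stages shows that the excess cost is at least

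$$
\mathbb E[\omega_1]-\frac H{q-1}\ge\mathbb E[\omega_1]-\frac14 . \tag{17}
$$

Now draw $\kappa^*$, the labelings $\ell_\kappa$, and one more labeling $\ell$, all independently and uniformly. In an auxiliary experiment, the simulator uses $\ell$ while the model uses the $\ell_\kappa$. In the real experiment, $\ell_{\kappa^*}$ is replaced by $\ell$ in the model, which gives a uniformly random member of the family. With the same random draws, the two experiments agree until an evaluation query falls in the support of $\chi(\cdot-\kappa^*)$. In the auxiliary experiment, the queries are independent of $\kappa^*$. The probability that this happens before the first decision is therefore at most $2^{T-3}/2^H=1/4$.

In the auxiliary experiment, fix all randomness except $\ell$. Each query reveals at most one leaf label of $\ell$, so fewer than $2^H$ labels are revealed before the first decision. A given sequence of queries and answers occurs exactly when $\ell$ takes the revealed values on those leaves. Adding the labeling of Lemma 6 preserves this event and shifts the root label by one. The root label is thus uniform given everything the method has seen, and $\mathbb E[\omega_1]=1-1/q$.

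It follows that $\mathbb E[\omega_1]\ge1-1/q-1/4\ge1/2$ in the real experiment. By (17), the excess cost averaged over the family is at least $1/4$, which proves (b). □
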